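\documentclass{article}

\usepackage{amsthm,amssymb,amsmath}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathbb{X}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ii}{\mathsf{i}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\WF}{{\rm WF}}

\begin{document}

\title{Equivalence of Gaussian Measures with Tame Spectra over Generalized Product Spaces is Decided near Flats}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how equivalence of Gaussian measures depends on the observation window, for componentwise isotropic multivariate fields on the product of a hypertorus and a Euclidean space. The reference spectrum is assumed to be tame, a polynomial growth condition in each frequency variable that allows arbitrary oscillation. We prove that two such measures are equivalent on a neighborhood of a compact set if and only if this holds for each section of the set by a flat, that is, by a product of two great circles and a line. This leads to a complete comparison of windows: equivalence near one compact set implies equivalence near a second one, for all tame fields with any number of components, exactly when every flat section of the second can be moved into the first. \\
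For slowly varying (temperate) spectra we add an explicit necessary and sufficient integral test. We apply it to a Mat\'ern model whose smoothness depends on the spherical lag. Its scale parameter is microergodic in every Euclidean dimension $d$, and so is its smoothness wherever this exceeds its minimum by at most $d/4$. Under regularity assumptions, nothing further is determined.
\end{abstract}

\section{Introduction}

\subsection{Context}

A Gaussian field that is sampled ever more densely in a bounded window reveals only part of its covariance function. Two covariance functions that induce equivalent measures on the window cannot be told apart with certainty, and they lead to asymptotically identical kriging predictions \citep{stein1999}. A parameter is microergodic if equivalent measures must share its value. Only such parameters can be estimated consistently.

\citet{bpp} described the matrix valued, componentwise isotropic covariance functions on
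$$ \X=\T^{d_1,d_2}\times\R^d, \qquad \T^{d_1,d_2}=\S^{d_1}\times\S^{d_2}, $$
and built several parametric families. They closed by asking for conditions for equivalence of Gaussian measures over compact subsets of $\X$, with a view to assessing those families.

On such spaces the shape of the window is a large part of the question. Global data seldom cover a whole sphere, and once part of a sphere is missing, spherical harmonics no longer diagonalize the problem. This paper determines which geometric features of the window matter.

\subsection{Literature}

On $\R^d$ the standard tool is the integral test of \citet{sy}, a sufficient condition that does not involve the window. It was extended to multivariate fields by \citet{bpbff} and \citet{datta}, and applied to space-time models by \citet{faouzi}. Necessary conditions for scalar fields are due to \citet{kras1989,kras1994}; for processes on an interval, see \citet{ir}. The Mat\'ern family was settled by \citet{zhang}, \citet{anderes}, \citet{bolin} and \citet{pillai}. \citet{castruccio} treats all scalar spectra that have a power law expansion, and points out that outside this class the answer can depend on the domain.

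On a sphere that is observed in its entirety, equivalence amounts to the convergence of a series. See \citet{arafat} for scalar fields, \citet{caponera} for vector and Hilbert space valued fields, and \citet{li} for Mat\'ern fields on compact manifolds.

Our methods draw on several sources. Localization through symbols on the dual of a Lie algebra is a device from representation theory; see \citet{nv}. The counterexample in Section \ref{sec:compare} adapts the idea of geometric control of waves \citep{blr}. Temperate weights come from \citet[Chapter 10]{hormander}, and testing against tapered exponentials is the method of \citet{pillai} and \citet{castruccio}.

\subsection{The Problems, and our Contribution}

To our knowledge, two questions have remained open. \\
{\bf A.} When does equivalence on one window imply equivalence on another? For irregular spectra, we know of no answer even on a single sphere or in the plane. \\
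{\bf B.} Which explicit conditions govern equivalence on subsets of $\X$, and what do they say about the Mat\'ern model of \citet{bpp}?

A property holds \emph{near} a compact set if it holds on some open neighborhood of that set. A \emph{flat} is a product of two great circles and a line. Tame and temperate covariance functions are defined in Section \ref{sec:tame}. On a single sphere or Euclidean space, any bounded spectral density whose smallest eigenvalue exceeds a negative power of the frequency is tame. \\
{\bf 1.} For componentwise isotropic fields with a tame reference covariance, we answer question A for neighborhoods of compact sets: \\
{\bf 1.a)} equivalence near a compact set is the same as equivalence near each of its flat sections (Theorem \ref{thm:flats}); \\
{\bf 1.b)} equivalence near $E$ implies equivalence near $E'$, for all such fields with any number of components, if and only if every flat section of $E'$ can be moved into $E$ (Theorem \ref{thm:compare}). \\
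For these fields, an arbitrarily thin band around the equator therefore separates the same pairs of measures as the whole sphere. \\
{\bf 2.} We address question B: \\
{\bf 2.a)} for a temperate reference covariance, equivalence near a compact set is characterized by one integral, which involves the set only through its lags (Theorem \ref{thm:integral}). This carries classical Euclidean tests over to $\X$, and we claim no novelty for its scalar Euclidean case; \\
{\bf 2.b)} in the Mat\'ern model with a common, nonconstant, lag-dependent smoothness, the scale and the covariance matrix are microergodic for every $d$. So is the smoothness function, up to the level $d/4$ above its minimum. Under regularity assumptions, agreement of these quantities is also sufficient for equivalence (Theorem \ref{thm:matern}).

Section \ref{sec:back} collects definitions and preliminary estimates. Section \ref{sec:main} proves the two main theorems, and Section \ref{sec:explicit} contains the explicit conditions.

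\section{Background Material}\label{sec:back}

\subsection{Background from Harmonic Analysis}

We write $\T=\T^{d_1,d_2}$, and $y=(x,u)=(x_1,x_2,u)$ for points of $\X$. Spheres carry their uniform probability measures. Let $G$ be the product of the isometry groups of the three factors. Two pairs $(y,y')$ lie in the same $G$-orbit exactly when they have the same \emph{lag}
$$ (s,r,h)=\big(\langle x_1,x_1'\rangle,\ \langle x_2,x_2'\rangle,\ \|u-u'\|\big). $$
Throughout, a \emph{covariance function} is a continuous, $G$-invariant (that is, componentwise isotropic), positive definite kernel with values in $\R^{p\times p}$.

For $k=(k_1,k_2)\in\mathbb N_0^2$, let $\{Y_{k,\iota}\}_{\iota=1}^{\kappa_k}$ be a real orthonormal basis of the tensor product of the spaces of spherical harmonics of degrees $k_1$ and $k_2$, and let $\Pi_k$ be the projection onto this space. The addition formula reads $\sum_\iota Y_{k,\iota}(x)Y_{k,\iota}(x')=\kappa_kC_k(s,r)$, with $C_k$ a product of normalized Gegenbauer polynomials. For $\xi=(k,\omega)\in\mathbb N_0^2\times\R^d$, put
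$$ e_{\xi,\iota}(y)=Y_{k,\iota}(x){\rm e}^{\ii\langle\omega,u\rangle},\qquad \widehat\phi(\xi,\iota)=\int_\X\overline{e_{\xi,\iota}}\,\phi,\qquad \lambda=(k_1,k_2,\|\omega\|), $$
and let $\int\dd\xi$ stand for $(2\pi)^{-d}\sum_k\int\dd\omega$. For a matrix function $f(\lambda)$, the operator $f(\Lambda)$ multiplies $\widehat\phi$ by $f$. For $\C^p$-valued functions $\phi,\psi$ and a kernel $K$, set
$$ \langle\phi,\psi\rangle_f=\int\sum_\iota\widehat\phi^{\,*}f\,\widehat\psi\dd\xi,\qquad K[\phi,\psi]=\iint\phi(y)^*K(y,y')\psi(y')\dd y\dd y'. $$
When these forms are nonnegative, their seminorms are $\|\cdot\|_f$ and $\|\cdot\|_K$. We write $\|\cdot\|$ for the $L^2$ norm and the corresponding operator norm, and $|\cdot|$ for the Frobenius norm.

The kernel $K$ has \emph{spectral density} $f$ if the two forms agree on test functions. Every real symmetric $f\succeq0$ with $\int\kappa_k|f|\dd\xi<\infty$ is the spectral density of a covariance function. A continuous invariant kernel that vanishes for large $h$ has the spectral density
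$$ \widehat K(\lambda)=\int_\X K(y,y')\,C_k(s,r)\,{\rm e}^{-\ii\langle\omega,u-u'\rangle}\dd y'. $$

Let $a\in C_c^\infty(\X)$, and let $\widetilde a(x,\zeta)$ be its Fourier transform in $u$. On a sphere, multiplication by a harmonic of degree $l$ changes degrees by at most $l$. The harmonic components of $\widetilde a(\cdot,\zeta)$ decay rapidly in the supremum norm. Hence, for every $m$ there is $m'$ such that
\begin{equation}\label{eq:band}
\|\Pi_{k'}\,\widetilde a(\cdot,\omega'-\omega)\,\Pi_k\|\le C\|a\|_{C^{m'}}(1+|\xi-\xi'|)^{-m},
\end{equation}
uniformly over $a$ supported in a fixed bounded set.

\subsection{Tame and Temperate Spectra}\label{sec:tame}

A \emph{weight} is a bounded measurable function $w(\lambda)$ whose values are strictly positive definite matrices. It is \emph{tame} if there are $C,N$ such that, for $i=1,2,3$,
\begin{equation}\label{eq:tame}
w(\lambda)\preceq C(1+\lambda_i)^N(1+\lambda_i')^N\,w(\lambda')
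\end{equation}
whenever $\lambda$ and $\lambda'$ differ only in the $i$th coordinate. It is \emph{temperate} if
\begin{equation}\label{eq:temperate}
w(\lambda)\preceq C(1+|\lambda-\lambda'|)^N\,w(\lambda')\qquad\text{for all }\lambda,\lambda'.
\end{equation}
A covariance function $K$ is tame, or temperate, if for some weight $w$ of that type the norms $\|\cdot\|_K$ and $\|\cdot\|_w$ are equivalent on $C_c^\infty(V;\C^p)$ for every bounded open $V$.

Temperate weights are tame. They include separable power laws, nonseparable ones such as $\{\sum_i(1+\lambda_i)^{a_i}\}^{-\nu}$ with $a_i,\nu>0$, and diagonal matrices of these with different exponents. Tameness is much weaker, since it requires no monotonicity, continuity or asymptotic expansion of the spectrum.

\subsection{Equivalence of Gaussian Measures}

Let $P_0,P_1$ be the laws of centered Gaussian fields with covariance functions $K_0,K_1$, and put $D=K_1-K_0$. For a bounded open $V$, let $\cH(V)$ be the Hilbert space obtained by completing $C_c^\infty(V;\C^p)$ for $\|\cdot\|_{K_0}$. By mean square continuity, it is the closed span of the field on $V$. We say that $D$ is \emph{HS on $V$} if $D[\cdot,\cdot]$ is the form of a Hilbert--Schmidt operator on $\cH(V)$. This property passes to subsets of $V$ and to larger norms. The Feldman--H\'ajek theorem \citep[Chapter III]{ir} states that $P_0\equiv P_1$ on $V$ if and only if $D$ is HS on $V$ and $\|\cdot\|_{K_0},\|\cdot\|_{K_1}$ are equivalent there. Otherwise the measures are orthogonal on $V$.

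{\bf Convention.} All results up to and including Theorem \ref{thm:integral} also hold, with the same proofs, when one or two factors of $\X$ are omitted. If $\R^d$ is omitted, we assume that all the spectral matrices of $K_1$ are nonsingular.

\begin{lemma}\label{lem:FH}
Suppose that $\|\cdot\|_{K_0}$ is equivalent on bounded sets to $\|\cdot\|_f$, for some bounded $f\succeq0$. Then $P_0\equiv P_1$ near a compact set $E$ if and only if $D$ is HS near $E$.
\end{lemma}

\noindent{\bf Proof.} Let $D$ be HS on $V'$, and take $V$ open with $E\subset V\Subset V'$. We must show that the two norms are equivalent on $V$. On both $\cH(V)$ and $\cH(V')$, the form $K_1$ is a nonnegative compact perturbation of the inner product. Its null space in $\cH(V')$ is thus finite dimensional, and if the norms are not equivalent on $V$, there is a null vector $\mu\ne0$ in $\cH(V)$.

All small translates of $\mu$ along $\R^d$ are then null vectors in $\cH(V')$. In $L^2(f)$ they are the functions ${\rm e}^{-\ii\langle\omega,u\rangle}\widehat\mu$. These are linearly independent, because a nontrivial exponential sum is nonzero almost everywhere, and we have a contradiction. If $\R^d$ is omitted, each coefficient of $\mu$ is annihilated by a nonsingular matrix, which contradicts $\mu\ne0$. \hfill$\Box$

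\medskip
We shall use the following inequality. Let $\phi_\beta,\psi_\beta$ be families in a Hilbert space, with $\int|\langle\phi_\beta,\psi\rangle|^2\dd\beta\le c_1^2\|\psi\|^2$ for all $\psi$, and $\|\psi_\beta\|\le c_2$. Then
\begin{equation}\label{eq:bessel}
\int|\langle\phi_\beta,T\psi_\beta\rangle|^2\dd\beta\le c_2^2\int\|T^*\phi_\beta\|^2\dd\beta\le c_1^2c_2^2\|T\|_{\rm HS}^2 .
\end{equation}
Part (ii) of the next lemma is the analogue on $\X$ of the test of \citet{sy}.

\begin{lemma}\label{lem:SY}
Let $w$ be a temperate weight and let $V$ be bounded and open. \\
(i) There are $C,m$ such that, for $a\in C_c^\infty(V)$, $\phi\in L^2(\X;\C^p)$ and $v\in\C^p$,
$$ \|a\phi\|_{w^{\pm1}}\le C\|a\|_{C^m}\|\phi\|_{w^{\pm1}},\qquad \|a\,e_{\xi,\iota}\,v\|_{w^{\pm1}}\le C\|a\|_{C^m}|w(\lambda)^{\pm1/2}v| . $$
(ii) Suppose that $D$ agrees on $V\times V$ with a kernel of spectral density $g$, and that $R=w^{-1/2}gw^{-1/2}$ satisfies $\int\kappa_k|R|^2\dd\xi<\infty$. Then $D$ is HS on $V$ for $\|\cdot\|_w$.
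\end{lemma}

\noindent{\bf Proof.} (i) Both $w$ and $w^{-1}$ satisfy \eqref{eq:temperate}. On the Fourier side, multiplication by $a$ has the operator valued kernel in \eqref{eq:band}. Conjugation by $w^{\pm1/2}$ costs at most a factor $C(1+|\xi-\xi'|)^{N/2}$. Young's inequality gives the first bound, and integration in $\xi'$ gives the second.

(ii) Let $a$ be a test function equal to $1$ on $V$, and let $\mathbf e_i$ be the $i$th unit vector. For $\phi$ supported in $V$, the $i$th coordinate of $w^{1/2}\widehat\phi(\xi,\iota)$ is the $L^2$ product of $a\,e_{\xi,\iota}w(\lambda)^{1/2}\mathbf e_i$ with $\phi$. By (i) and duality, it equals $\langle\rho_{\xi\iota i},\phi\rangle_w$ for a vector $\rho_{\xi\iota i}$ of norm at most $C$ in the completion. Moreover, $\int\sum_{\iota,i}|\langle\rho_{\xi\iota i},\phi\rangle_w|^2\dd\xi=\|\phi\|_w^2$. Take a finite orthonormal system $\{\phi_n\}$ of test functions and a matrix $S$, and put $T=\sum S_{nn'}\phi_{n'}\langle\phi_n,\cdot\rangle_w$. Then
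$$ \sum_{n,n'}S_{nn'}D[\phi_n,\phi_{n'}]=\int\sum_{\iota,i,i'}R_{ii'}\,\langle\rho_{\xi\iota i'},T\rho_{\xi\iota i}\rangle_w\dd\xi . $$
By the Cauchy--Schwarz inequality and \eqref{eq:bessel}, the modulus of this sum is at most $C|S|(\int\kappa_k|R|^2\dd\xi)^{1/2}$. Hence $\sum|D[\phi_n,\phi_{n'}]|^2$ is bounded independently of the system. \hfill$\Box$

\section{Theoretical Results}\label{sec:main}

\subsection{Reduction to Flats}

By a geodesic we mean a whole great circle or a whole line. A flat is thus a set $F=\Gamma_1\times\Gamma_2\times\Gamma_3$, with one geodesic in each factor.

\begin{theorem}\label{thm:flats}
Let $K_0$ be a tame covariance function, let $K_1$ be any covariance function, and let $E\subset\X$ be compact. Then $P_0\equiv P_1$ near $E$ if and only if $P_0\equiv P_1$ near $E\cap F$ for every flat $F$.
\end{theorem}

An ordinary partition of unity does not prove this, because multiplication by a smooth function need not be bounded for a tame norm. We use instead a partition made of superpositions of small isometries. Such operators commute with both covariances, and they hardly move supports.

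Let $M$ be a sphere or a Euclidean space, let $G_M$ be its connected isometry group, and put $L=1-\Delta_M$. The Sobolev space $H^m$ has norm $\|L^{m/2}\cdot\|$. An operator is \emph{smoothing} if it is bounded from $H^{-m}$ to $H^m$ for every $m$. We write $Z^\delta$ for the open $\delta$-neighborhood of a set $Z$.

\begin{lemma}\label{lem:partition}
Let $\Omega\subset M$ be bounded and open, and let $\delta>0$. There are finitely many geodesics $\Gamma_\alpha$, and operators $A_\alpha,B_\alpha$ of the form
\begin{equation}\label{eq:average}
\phi\longmapsto\int_{G_M}\phi(g^{-1}\cdot)\,\mu({\rm d}g),
\end{equation}
where each $\mu$ is a compactly supported distribution carried by isometries that move no point of $\Omega$ by more than $\delta$, such that: \\
(i) $A_\alpha$ and $B_\alpha$ are bounded on $L^2(M)$, and $\sum_\alpha A_\alpha=I$; \\
(ii) $(I-B_\alpha^*)A_\alpha$ is smoothing; \\
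(iii) for every distribution $\phi$, both $A_\alpha\phi$ and $B_\alpha\phi$ are smooth near every point of $\Omega\setminus\Gamma_\alpha^\delta$.
\end{lemma}

\noindent{\bf Proof.} We use the following facts on properly supported pseudodifferential operators of order zero \citep[Sections 18.1 and 18.2]{hormander}. They are locally bounded on $L^2$. They satisfy $\WF(A\phi)\subset\WF(A)\cap\WF(\phi)$ and $\WF(A^*)=\WF(A)$, where $\WF$ denotes the wave front set. A product of two of them with disjoint wave front sets has a smooth kernel.

Let $\mathfrak g$ be the Lie algebra of $G_M$, and let $\mathfrak h_x$ be that of the stabilizer of $x\in M$. For $0\ne\zeta\in\mathfrak g^*$, we claim that
$$ Z_\zeta=\{x\in M:\ \zeta\in\mathfrak h_x^\perp\} $$
is contained in a geodesic. On a sphere, identify $\mathfrak g^*$ with the skew-symmetric matrices. Then $\mathfrak h_x^\perp=\{xv^\top-vx^\top:v\perp x\}$, so $x\in Z_\zeta$ forces $\zeta$ to have rank two and $x$ to lie in its range. On a Euclidean space, $\mathfrak g$ consists of the vector fields $x\mapsto Bx+b$ with $B$ skew-symmetric, and $\mathfrak h_x^\perp$ consists of the functionals $(B,b)\mapsto\langle v,Bx+b\rangle$. Thus $\zeta$ determines $v\neq0$ and $xv^\top-vx^\top$, which confines $x$ to a line. The claim follows.

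The set of pairs $(x,\zeta)$ with $x\in\overline\Omega\cap Z_\zeta$ and $|\zeta|=1$ is compact. Hence $\mathfrak g^*\setminus\{0\}$ is covered by finitely many open cones $\mathcal C_\alpha$, with geodesics $\Gamma_\alpha$, such that
\begin{equation}\label{eq:cones}
Z_\zeta\cap\Omega\subset\Gamma_\alpha^\delta\qquad\text{for all }\zeta\in\mathcal C_\alpha .
\end{equation}
Choose smooth functions $a_\alpha,b_\alpha$ on $\mathfrak g^*$ with $\sum a_\alpha=1$. On $|\zeta|\ge1$ we require them to be homogeneous of degree zero and supported in $\mathcal C_\alpha$, with $b_\alpha=1$ near the support of $a_\alpha$. Multiply their inverse Fourier transforms by one cutoff on $\mathfrak g$ that equals $1$ near $0$ and has small support. Push the results forward by the exponential map. The distributions so obtained define $A_\alpha$ and $B_\alpha$ through \eqref{eq:average}. Those defining the $A_\alpha$ sum to the Dirac mass at the identity, so $\sum A_\alpha=I$.

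Let $\mu$ be one of the two distributions with index $\alpha$. Left convolution by $\mu$ on $G_M$ has kernel $\mu(gg'^{-1})$. It is a properly supported pseudodifferential operator of order zero, and it commutes with right translations. In the right trivialization $T^*G_M=G_M\times\mathfrak g^*$, its wave front set lies in $G_M$ times the conic support of $a_\alpha$, or of $b_\alpha$. Local boundedness, right invariance and a covering of bounded overlap by right translates of one ball show that it is bounded on $L^2(G_M)$. Fix $x_0\in M$. The lift $\widetilde\phi(g)=\phi(gx_0)$ embeds $L^2(M)$ in $L^2(G_M)$, since stabilizers are compact, and it turns \eqref{eq:average} into this convolution. This proves (i).

The conic supports of $1-b_\alpha$ and $a_\alpha$ are disjoint. Hence $(I-B_\alpha^*)A_\alpha$ has the form \eqref{eq:average} with $\mu\in C_c^\infty(G_M)$. The same is true after composition with powers of $L$, which is a polynomial in Killing fields. This proves (ii).

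Finally, $\widetilde\phi$ is constant on the fibers of $g\mapsto gx_0$, so its wave front set over $g$ lies in $\mathfrak h_x^\perp$, where $x=gx_0$. Thus $\mu*\widetilde\phi$ is smooth near $g$ unless $\mathfrak h_x^\perp$ meets $\mathcal C_\alpha$. With \eqref{eq:cones}, this proves (iii). \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{thm:flats}.} Necessity is clear. For sufficiency, write $\X=M\times Y$, where $M$ is the $i$th factor. We prove:
\begin{quote}
$(*)$ if $E$ is compact and $D$ is HS near $E\cap(\Gamma\times Y)$ for every geodesic $\Gamma$ of $M$, then $D$ is HS near $E$.
\end{quote}
Applying $(*)$ to the sets $E\cap(\Gamma_1\times\Gamma_2\times\R^d)$, then to the sets $E\cap(\Gamma_1\times\S^{d_2}\times\R^d)$, and then to $E$, we obtain the theorem from Lemma \ref{lem:FH}. All test functions below are supported in one bounded set, so we may replace $\|\cdot\|_{K_0}$ by $\|\cdot\|_w$, with $w$ tame.

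\emph{Step 1: a uniform width.} There is $\varepsilon\in(0,1)$ such that $D$ is HS on
$$ V_\Gamma=E^\varepsilon\cap(\Gamma^\varepsilon\times Y)\qquad\text{for every }\Gamma. $$
Otherwise this fails for some $\varepsilon_n\to0$ and $\Gamma_n$. These geodesics meet a fixed bounded set, so a subsequence converges to a geodesic $\Gamma$. By compactness, the corresponding sets eventually lie in any given neighborhood of $E\cap(\Gamma\times Y)$, a contradiction.

Put $\delta=\varepsilon/10$. Take $\theta\in C_c^\infty(M)$ equal to $1$ on the projection of $E^\varepsilon$, and apply Lemma \ref{lem:partition} to a bounded open $\Omega$ containing the support of $\theta$. We shall show that $D$ is HS on $E^\delta$.

\emph{Step 2: two classes of bounded operators.} Operators on $M$ act on functions on $M\times Y$ through the first variable. The following are bounded for $\|\cdot\|_w$.

(a) The operators $A_\alpha$ and $B_\alpha$. They are bounded on $L^2(M)$ and commute with $L$, hence with its bounded functions. For each fixed frequency in $Y$, the matrix $w^{1/2}$ consists of such functions. For the same reason, $A_\alpha$ and $B_\alpha$ are bounded on every $H^m$.

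(b) Every bounded operator $Q:H^{-2n}\to H^{2n}$, where $n$ is a large fixed integer. Indeed, let $w_*$ be $w$ with $\lambda_i$ set to zero. Operators that are bounded on $L^2(M)$ are bounded for $\|\cdot\|_{w_*}$. By \eqref{eq:tame},
$$ \|Q\phi\|_w\le C\|(L^nQL^n)L^{-n}\phi\|_{w_*}\le C\|L^{-n}\phi\|_{w_*}\le C\|\phi\|_w . $$

\emph{Step 3: the main terms.} Let $\phi,\psi\in C_c^\infty(E^\delta;\C^p)$. The kernel $D$ is invariant, so $B_\alpha^*$ can be moved to the other argument of $D[\cdot,\cdot]$, where it becomes $B_\alpha$. Likewise, $L$ is symmetric for this form. In particular,
\begin{equation}\label{eq:split}
D[\phi,\psi]=\sum_\alpha D[B_\alpha\phi,A_\alpha\psi]+\sum_\alpha D[\phi,(I-B_\alpha^*)A_\alpha\psi].
\end{equation}
Let $\chi_\alpha\in C^\infty(M)$ equal $1$ on $\Gamma_\alpha^{2\delta}$ and have support in $\Gamma_\alpha^{3\delta}$. Put
$$ A_\alpha''=\theta(1-\chi_\alpha)A_\alpha,\qquad A_\alpha'=A_\alpha-A_\alpha'', $$
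and define $B_\alpha'',B_\alpha'$ in the same way. By Lemma \ref{lem:partition}(iii) and the closed graph theorem, $A_\alpha''$ and $B_\alpha''$ are smoothing. By Step 2, $A_\alpha'$ and $B_\alpha'$ are therefore bounded for $\|\cdot\|_w$. The functions $A_\alpha'\psi=\chi_\alpha A_\alpha\psi$ and $B_\alpha'\phi=\chi_\alpha B_\alpha\phi$ are supported in $V_{\Gamma_\alpha}$. Thus $D[B_\alpha'\phi,A_\alpha'\psi]$ is a Hilbert--Schmidt form composed with bounded maps, and it is Hilbert--Schmidt.

\emph{Step 4: the remainders.} What is left of \eqref{eq:split} is a finite sum of forms $D[Q_1\phi,Q_2\psi]$. Here $Q_1$ and $Q_2$ are bounded on every $H^m$, they enlarge the supports of $\phi$ and $\psi$ by at most $2\delta$, and one of them, say $Q_1$, is smoothing.

We first transfer smoothness to the other argument. Multiply the kernel of $L^{-2n}$ by a smooth function of the distance that equals $1$ near $0$ and vanishes beyond $\delta$, and call the resulting operator $R$. The difference $R-L^{-2n}$ has a smooth kernel, which is a Schwartz convolution kernel when $M$ is Euclidean. Hence $S=I-L^{2n}R$ is smoothing. Both $R$ and $S$ enlarge supports by at most $\delta$, and
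$$ D[Q_1\phi,Q_2\psi]=D[L^{2n}Q_1\phi,\,RQ_2\psi]+D[Q_1\phi,\,SQ_2\psi]. $$
Each term on the right is a form $D[Q_1'\phi,Q_2'\psi]$ in which both operators map $H^{-2n}$ to $H^{2n}$, and both arguments are supported in $E^{4\delta}$.

Now an ordinary partition of unity is harmless. Let $\{\theta_\beta\}$ be finitely many smooth functions on $M$ that sum to $1$ on $\Omega$ and have supports of diameter less than $\delta$. By Step 2(b), the operators $\theta_\beta Q_1'$ and $\theta_{\beta'}Q_2'$ are bounded for $\|\cdot\|_w$. Some geodesic $\Gamma$ meets the supports of both $\theta_\beta$ and $\theta_{\beta'}$. Both arguments of $D[\theta_\beta Q_1'\phi,\theta_{\beta'}Q_2'\psi]$ are then supported in $V_\Gamma$, so this form is Hilbert--Schmidt. Summing over $\beta$ and $\beta'$ proves $(*)$. \hfill$\Box$

\medskip
The proof of $(*)$ uses only that $D$ is invariant and that Hilbert--Schmidt operators form an ideal. It therefore also shows that, for $c>0$, the form $K_1-cK_0$ is compact near $E$ if and only if it is compact near every flat section. For scalar fields, this compactness, together with equivalence of the norms, is the criterion of \citet{kirchner} for uniformly asymptotically optimal kriging.

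\subsection{Comparison of Observation Windows}\label{sec:compare}

The next result shows that no further reduction is possible.

\begin{theorem}\label{thm:compare}
For nonempty compact sets $E,E'\subset\X$, the following are equivalent. \\
(i) For every flat $F$, there is $g\in G$ with $g(E'\cap F)\subset E$. \\
(ii) For every $p$, and all $p$-variate covariance functions $K_0,K_1$ with $K_0$ tame, equivalence of $P_0$ and $P_1$ near $E$ implies their equivalence near $E'$. \\
If (i) fails, then (ii) fails for a pair in which both covariance functions are tame.
\end{theorem}

The proof requires a lemma on wave propagation. A \emph{parametrized flat} is a map $F(\tau)=(\Gamma_1(\tau^1),\Gamma_2(\tau^2),\Gamma_3(\tau^3))$, $\tau\in\R^3$, whose geodesics have unit speed. The group $G$ acts transitively on parametrized flats. Fix $\vartheta\in C_c^\infty((1,4))$ with $0\le\vartheta\le1$ and $\vartheta=1$ on $[2,3]$, and put $\Theta_\hbar=\prod_i\vartheta(\hbar\Lambda_i)$ for $\hbar>0$.

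\begin{lemma}\label{lem:waves}
Let $\tau_1,\dots,\tau_J\in\R^3$ and $U_j=\exp(-\ii\langle\tau_j,\Lambda\rangle)$. \\
(i) For $0\le b\in C_c^\infty(\X)$, with the supremum taken over parametrized flats,
$$ \limsup_{\hbar\to0}\Big\|\sum_j\Theta_\hbar U_j^*\,b\,U_j\Theta_\hbar\Big\|\le\sup_F\sum_jb(F(\tau_j)). $$
(ii) For every parametrized flat $F$ and small $\hbar$, there are unit vectors $\eta_\hbar\in L^2(\X)$ with $\Theta_\hbar\eta_\hbar=\eta_\hbar$, such that the $L^2$ norm of $U_j\eta_\hbar$ outside any fixed neighborhood of $F(\tau_j)$ is $O(\hbar^m)$ for every $m$.
\end{lemma}

\noindent{\bf Proof.} On a sphere, $\Lambda_i=(\rho^2-\Delta)^{1/2}-\rho$ with $\rho=(d_i-1)/2$, and on $\R^d$ the same holds with $\rho=0$. On each factor, the semiclassical functional calculus and Egorov's theorem \citep[Chapters 11, 14 and 15]{zworski} give two facts. First, for a test function $b_i$, the operator
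$$ \vartheta(\hbar\Lambda_i)\,{\rm e}^{\ii t\Lambda_i}\,b_i\,{\rm e}^{-\ii t\Lambda_i}\,\vartheta(\hbar\Lambda_i) $$
is semiclassical pseudodifferential, with the compactly supported principal symbol $\vartheta(|\zeta|)^2\,b_i(\exp_x(t\zeta/|\zeta|))$. Second, ${\rm e}^{-\ii t\Lambda_i}$ takes a family that is microlocalized at a point $(x,\zeta)$, $\zeta\ne0$, to a family that is microlocalized at its image under the unit speed geodesic flow at time $t$.

If $b$ is a finite sum of products $b_1b_2b_3$, take tensor products in the first fact. The operator in (i) is then pseudodifferential on $\X$. Its principal symbol is $\sum_jb(F(\tau_j))$ times a factor in $[0,1]$, where $F$ is the flat issued from the given point and covector. G{\aa}rding's inequality bounds the upper limit of the norm by the supremum of the modulus of this symbol. Uniform approximation of $b$ gives (i).

For (ii), take in each factor a coherent state at $(\Gamma_i(0),\frac52\Gamma_i'(0))$. Apply to it a smooth function of $\hbar\Lambda_i$ that is supported in $(2,3)$ and equals $1$ near $5/2$. By the second fact, the normalized tensor product has the stated properties. \hfill$\Box$

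\medskip
\noindent{\bf Proof of Theorem \ref{thm:compare}.} Assume (i). By invariance, equivalence near $E$ gives equivalence near every $E'\cap F$, and Theorem \ref{thm:flats} gives (ii).

Suppose now that (i) fails for a flat $F$, which we parametrize. For each $y$, the set $\{g:gy\in E\}$ is compact. Hence some finite subset $\{F(\tau_1),\dots,F(\tau_J)\}$ of $E'$ cannot be moved into $E$. By compactness again, it cannot be moved into some bounded open neighborhood $V'$ of $E$. By transitivity,
\begin{equation}\label{eq:miss}
\text{no parametrized flat maps all of $\tau_1,\dots,\tau_J$ into $V'$.}
\end{equation}
We build a field whose components nearly satisfy a linear relation along this configuration.

\emph{Step 1: the two models.} Let $\ell(\lambda)\asymp(1+|\lambda|)^2$ be the multiplier of $1-\Delta_\X$, and let $q=\dim\X$. With $\hbar_n=8^{-n}$, put
$$ \theta(\lambda)=\sum_{n\ge1}\prod_i\vartheta(\hbar_n\lambda_i),\qquad v(\lambda)=J^{-1/2}\big({\rm e}^{-\ii\langle\tau_j,\lambda\rangle}\big)_{j=1}^J\in\C^J . $$
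The summands of $\theta$ have disjoint supports, so $0\le\theta\le1$. Define the Hermitian matrices
$$ g_0=\ell^{-2q}(I-\theta^2vv^*)+\ell^{-4q}I,\qquad g_1=g_0+\ell^{-4q}I . $$
Let $p=2J$, and let $K_0,K_1$ have the real symmetric spectral densities
$$ \begin{pmatrix}\operatorname{Re}g&-\operatorname{Im}g\\ \operatorname{Im}g&\operatorname{Re}g\end{pmatrix},\qquad g=g_0,\ g_1 . $$
A constant unitary matrix turns these into $g\oplus\overline g$, and complex conjugation of test functions exchanges the two blocks. It is therefore enough to study the forms given by $g_0$ and $g_1$.

On the support of $\theta$, the coordinates of $\lambda$ are comparable. Hence, for each $i$,
$$ c(1+\lambda_i)^{-4q}\,\ell^{-2q}I\preceq g_0\preceq g_1\preceq3\,\ell^{-2q}I . $$
Since $\ell^{-2q}$ is temperate, both models are tame. Below, we write functions of $\lambda$ for the corresponding operators, and $\Theta_n$ for $\Theta_{\hbar_n}$.

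\emph{Step 2: orthogonality on every neighborhood $W$ of $E'$.} Take $\eta_\hbar$ from Lemma \ref{lem:waves}(ii), and put $\psi_n=v\,\eta_{\hbar_n}=J^{-1/2}(U_j\eta_{\hbar_n})_j$. On the spectrum of $\psi_n$ we have $\theta=1$, and so $(I-\theta^2vv^*)\psi_n=0$. Therefore
$$ \|\psi_n\|_{g_1}^2=2\|\psi_n\|_{g_0}^2\asymp\hbar_n^{8q}. $$
Let $a\in C_c^\infty(W)$ equal $1$ near every $F(\tau_j)$. Then $a\psi_n-\psi_n$ is $O(\hbar_n^m)$ for every $m$, in $L^2$ and hence in both norms. The $\psi_n$ have disjoint spectra. So the unit vectors $\phi_n=a\psi_n/\|a\psi_n\|_{g_0}$ tend weakly to zero, while $D[\phi_n,\phi_n]\to1$. Thus $D$ is not compact on $W$, and the measures are orthogonal there.

\emph{Step 3: equivalence near $E$.} Take $V$ open with $E\subset V\Subset V'$. Take $a\in C_c^\infty(V')$ with $0\le a\le1$ and $a=1$ near $\overline V$. Let $T=\sum_{n\ge n_0}\Theta_nv^*a$, so that
$$ TT^*=\frac1J\sum_{n,n'\ge n_0}\ \sum_j\Theta_nU_j^*\,a^2\,U_j\Theta_{n'} . $$
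The terms with $n=n'$ act on mutually orthogonal subspaces. By Lemma \ref{lem:waves}(i) and \eqref{eq:miss}, their norms are at most $1-1/J+o(1)$. By \eqref{eq:band}, a term with $n\ne n'$ has norm $O(8^{-\max(n,n')})$. We can therefore fix $n_0$ so that $\|T\|<1$.

Let $\phi\in C_c^\infty(V;\C^J)$ and $\psi=\ell^{-q}\phi$. Then
\begin{equation}\label{eq:energy}
\|\phi\|_{g_0}^2=\big(\|\psi\|^2-\|\theta v^*\psi\|^2\big)+\|\ell^{-q}\psi\|^2,
\end{equation}
and the term in parentheses is nonnegative. Since $(1-a)\phi=0$, the function $\ell^q((1-a)\psi)$ involves only derivatives of $\psi$ on the support of $\nabla a$. Near that compact set, $(1-\Delta_\X)^q\psi=0$. Interior elliptic regularity thus gives $\|(1-a)\psi\|\le C\|\ell^{-q}\psi\|$. The frequencies in the blocks $n<n_0$ are bounded, so
$$ \|\theta v^*\psi\|\le\|T\|\,\|\psi\|+C\|\ell^{-q}\psi\| . $$
Together with \eqref{eq:energy}, this yields
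$$ \|\psi\|\le\|\phi\|_{g_0}+\|\theta v^*\psi\|\le\|T\|\,\|\psi\|+C\|\phi\|_{g_0}. $$
Hence $\|\phi\|_{\ell^{-2q}}=\|\psi\|\le C\|\phi\|_{g_0}$ on $V$. The difference $D$ has density $\ell^{-4q}I$. By Lemma \ref{lem:SY}(ii) with $w=\ell^{-2q}I$, it is HS on $V$ for $\|\cdot\|_w$, and therefore for $\|\cdot\|_{g_0}$. As $g_0\preceq g_1\preceq2g_0$, the measures are equivalent on $V$. \hfill$\Box$

\begin{corollary}\label{cor}
Let $K_0$ be tame. \\
(i) Let $C\subset\R^d$ be compact and convex, and let $I\subset C$ be a segment of maximal length. For any great circles $\Gamma_1,\Gamma_2$, equivalence near $\T\times C$ is the same as equivalence near $\Gamma_1\times\Gamma_2\times I$. On $\R^d$ alone, equivalence near $C$ depends on $C$ only through its diameter. \\
(ii) On $\T$ alone, let $K_0,K_1$ have nonsingular spectral matrices $f_0(k),f_1(k)$. If the compact set $E$ contains a product of two great circles, then $P_0\equiv P_1$ near $E$ if and only if
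\begin{equation}\label{eq:series}
\sum_k\kappa_k\,\big|f_0(k)^{-1/2}f_1(k)f_0(k)^{-1/2}-I\big|^2<\infty .
\end{equation}
For every other nonempty compact $E$, some tame pair is equivalent near $E$ although \eqref{eq:series} fails. The same holds on a single sphere, with one great circle.
\end{corollary}

\noindent{\bf Proof.} In (i), each section of $C$ by a line can be moved into $I$. In (ii), the series is the squared Hilbert--Schmidt norm of $D$ on the whole space, so by Lemma \ref{lem:FH} it decides equivalence there. Now apply Theorem \ref{thm:compare}. \hfill$\Box$

\medskip
We comment on the hypotheses. Neighborhoods cannot be dispensed with: the range of a Mat\'ern field is microergodic on a ball of $\R^5$ \citep{anderes}, but not on a segment \citep{zhang}.

Nor can \eqref{eq:tame} be weakened, on a product, to a polynomial lower bound. Let $d_1\ge2$ and $p=1$. Put $f_0=\ell^{-2q}$ if $k_1\ne0$, $f_0=\ell^{-4q}$ if $k_1=0$, and $f_1=f_0+\ell^{-4q}$. The average of the field over $\S^{d_1}$ has its covariance doubled, so the measures are orthogonal on $\T\times\{0\}$. On the other hand, some smooth function $a(x_1)$ of mean zero equals $1$ on a band around a given great circle. For $\phi$ supported over this band, $\int\phi\dd x_1=\int a\phi\dd x_1$, and the right side involves only modes with $k_1\neq0$. The Cauchy--Schwarz inequality gives $\|\phi\|_{\ell^{-2q}}\le C\|\phi\|_{f_0}$. By Lemmas \ref{lem:SY} and \ref{lem:FH}, the measures are equivalent near every flat section.

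\section{Explicit Conditions for Slowly Varying Spectra}\label{sec:explicit}

\subsection{An Integral Test}

For temperate spectra, pairs of points take over the role of flat sections. A \emph{taper} is a smooth $G$-invariant function on $\X\times\X$ that vanishes for large $h$.

\begin{theorem}\label{thm:integral}
Let $K_0$ be temperate with weight $w$, let $K_1$ be any covariance function, and let $E$ be compact. Then $P_0\equiv P_1$ near $E$ if and only if
\begin{equation}\label{eq:test}
\mathcal I(\chi):=\int\kappa_k\,\big|w^{-1/2}\,\widehat{\chi D}\,w^{-1/2}\big|^2\dd\xi<\infty
\end{equation}
for some taper $\chi$ that equals $1$ near $E\times E$. In particular, only the set of lags of $E$ matters. For necessity, it suffices that $\|\cdot\|_{K_0}\le C\|\cdot\|_w$ on bounded sets.
\end{theorem}

\noindent{\bf Proof.} Sufficiency follows from Lemmas \ref{lem:SY}(ii) and \ref{lem:FH}. Conversely, equivalence on a bounded open $V\supset E$ makes $D$ HS on $V$ for $\|\cdot\|_w$. For $\Phi\in C_c^\infty(V\times V)$, define the taper
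$$ \Phi^\sharp(y,y')=\int_G\Phi(gy,gy')\dd g, $$
where the Haar measure of the unimodular group $G$ is normalized to project onto the measure of $\X$. The mean of $\sum_\iota\overline{e_{\xi,\iota}(y)}e_{\xi,\iota}(y')$ over the direction of $\omega$ is $G$-invariant. Hence $\widehat{\Phi^\sharp D}(\lambda)$ is the mean, over $\iota$ and over that direction, of
$$ \iint\overline{e_{\xi,\iota}(y)}\,\Phi(y,y')D(y,y')\,e_{\xi,\iota}(y')\dd y\dd y' . $$

First let $\Phi=\overline a\otimes b$, and put $\phi^a_{\xi\iota i}=a\,e_{\xi,\iota}w(\lambda)^{-1/2}\mathbf e_i$. The $(i,i')$ entry of $w^{-1/2}\widehat{\Phi^\sharp D}w^{-1/2}$ is the mean of $D[\phi^a_{\xi\iota i},\phi^b_{\xi\iota i'}]$. Lemma \ref{lem:SY}(i) gives $\|\phi^b_{\xi\iota i'}\|_w\le C\|b\|_{C^m}$, and also
$$ \int\sum_{\iota,i}|\langle\phi^a_{\xi\iota i},\psi\rangle_w|^2\dd\xi=\|\overline a\,w(\Lambda)\psi\|_{w^{-1}}^2\le C\|a\|_{C^m}^2\|\psi\|_w^2 . $$
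By Jensen's inequality and \eqref{eq:bessel}, $\mathcal I(\Phi^\sharp)^{1/2}\le C\|a\|_{C^m}\|b\|_{C^m}$.

By a partition of unity and Fourier series in charts, every $\Phi$ is a sum $\sum\overline a_n\otimes b_n$ with $a_n,b_n\in C_c^\infty(V)$ and $\sum\|a_n\|_{C^m}\|b_n\|_{C^m}<\infty$. So $\mathcal I(\Phi^\sharp)<\infty$ for every $\Phi$. Finally, take $\Phi_0\ge0$ that is positive on $E\times E$. There, $\Phi_0^\sharp\ge2c$ for some $c>0$. Let $\eta\in C^\infty(\R)$ satisfy $\eta(t)=1/t$ for $t\ge c$, and put $\Phi=\eta(\Phi_0^\sharp)\Phi_0$. Then $\chi=\Phi^\sharp=\eta(\Phi_0^\sharp)\Phi_0^\sharp$ equals $1$ near $E\times E$. \hfill$\Box$

\subsection{The Multivariate Mat\'ern Model}

Let $\gamma(s,r)\ge0$ be a continuous variogram on $\T$, so that $\gamma(1,1)=0$ and ${\rm e}^{-t\gamma}$ is positive definite for all $t\ge0$. By fixing one of the two points, we also view $\gamma$ as a function on $\T$. Let $\Sigma$ be a strictly positive definite matrix, and let $\alpha,\nu_1,\dots,\nu_p>0$. Consider
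\begin{equation}\label{eq:matern}
K_{ij}(s,r,h)=\Sigma_{ij}\,\frac{2^{1-\nu_{ij}}(\alpha h)^{\nu_{ij}}\mathcal K_{\nu_{ij}}(\alpha h)}{\Gamma(\nu_{ij}+d/2)},\qquad \nu_{ij}=\frac{\nu_i+\nu_j}2+\gamma(s,r),
\end{equation}
where $\mathcal K_\nu$ is the modified Bessel function of the second kind and $\Gamma$ is now the gamma function. This is the model of \citet[Section 3.3]{bpp} with nonsingular $\Sigma$ and with marginal smoothness functions that differ by constants. For $p=1$ these are no restrictions. A lag-dependent smoothness appeared earlier in \citet{stein2005}. The Fourier transform of \eqref{eq:matern} in $u$ is
\begin{equation}\label{eq:half}
c_d\,\alpha^{-d}\,\Sigma_{ij}\,{\rm e}^{-t(\nu_{ij}+d/2)},\qquad t=\log(1+\|\omega\|^2/\alpha^2).
\end{equation}

\begin{theorem}\label{thm:matern}
Let $K_0,K_1$ be given by \eqref{eq:matern}, with parameters $(\Sigma,\alpha,\nu,\gamma)$ and $(\widetilde\Sigma,\widetilde\alpha,\widetilde\nu,\widetilde\gamma)$, where $\gamma\not\equiv0$. \\
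(i) If $P_0\equiv P_1$ on $\T\times V$ for some open ball $V\subset\R^d$, then
\begin{equation}\label{eq:horizon}
(\widetilde\Sigma,\widetilde\alpha,\widetilde\nu)=(\Sigma,\alpha,\nu),\qquad\text{and}\qquad\widetilde\gamma=\gamma\ \text{ wherever }\ \min(\gamma,\widetilde\gamma)\le d/4 .
\end{equation}
(ii) Conversely, \eqref{eq:horizon} implies equivalence on every bounded set, provided that:
\begin{enumerate}
\item $\gamma$ is H\"older continuous, and $\widehat{{\rm e}^{-\gamma}}(k)\ge c(1+|k|)^{-N}$ for some $c,N>0$;
\item $\gamma$ and $\widetilde\gamma$ are $C^\infty$ near the support $S\subset\T$ of $\widetilde\gamma-\gamma$, and $\nabla\gamma\ne0$ at the points of $S$ where $\gamma=d/4$.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof.} (i) Fix $i,j$ and $x,x'\in\T$, and consider the bivariate field $(Z_i(x,\cdot),Z_j(x',\cdot))$ on $\R^d$. Under $P_0$, its spectral density is bounded by a multiple of the temperate weight
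$$ \operatorname{diag}\big((1+\|\omega\|)^{-2\nu_i-d},\ (1+\|\omega\|)^{-2\nu_j-d}\big). $$
Apply the necessity part of Theorem \ref{thm:integral} on $\R^d$, with $E$ a point of $V$. Since $(1-\chi)D$ is a Schwartz function, the taper can be removed from \eqref{eq:test}. Multiply the two cross spectra \eqref{eq:half} by $\|\omega\|^{\nu_i+\nu_j+d}/c_d$. The resulting functions have a difference that is square integrable at infinity, and they are asymptotic to
$$ \Sigma_{ij}\,\alpha^{2\nu_{ij}}\|\omega\|^{-2\gamma}\qquad\text{and}\qquad\widetilde\Sigma_{ij}\,\widetilde\alpha^{\,2\widetilde\nu_{ij}}\|\omega\|^{\nu_i+\nu_j-2\widetilde\nu_{ij}} . $$
Now $\|\omega\|^{-2b}$ is square integrable at infinity only if $b>d/4$. Taking $x=x'$ and $i=j$ gives $\widetilde\nu=\nu$. Taking $x=x'$ and any $i,j$ then gives $\widetilde\Sigma_{ij}\widetilde\alpha^{\nu_i+\nu_j}=\Sigma_{ij}\alpha^{\nu_i+\nu_j}$. Taking $i=j$ and a lag with $\min(\gamma,\widetilde\gamma)\le d/4$ gives $\widetilde\gamma=\gamma$ and $\widetilde\alpha^{2\gamma}=\alpha^{2\gamma}$ at that lag. By continuity, $\gamma$ takes a value in $(0,d/4)$. Hence $\widetilde\alpha=\alpha$, and then $\widetilde\Sigma=\Sigma$.

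(ii) We first bound the spectral density $f_0$ of $K_0$ from below. For $t\ge1$, the function ${\rm e}^{-(t-1)\gamma}$ minus its mean is positive definite, and so is its product with ${\rm e}^{-\gamma}$. By H\"older continuity, that mean is at least a negative power of $1+t$. After increasing $N$, we obtain $f_0\succeq c\,w$ for $t\ge1$, where
$$ w=(1+t)^{-N}(1+|k|)^{-N}\operatorname{diag}\big({\rm e}^{-t(\nu_i+d/2)}\big) $$
is temperate.

The frequencies with $t<1$ can be ignored. Indeed, for scalar test functions $\varphi$ supported in a fixed ball of $\R^d$,
$$ \int_{t<1}|\widehat\varphi|^2\dd\omega\le C\int_{t\ge1}|\widehat\varphi|^2(1+t)^{-N}{\rm e}^{-t(\nu_i+d/2)}\dd\omega . $$
Otherwise there is a sequence for which the left side equals $1$ and the integral on the right tends to $0$. It is bounded in a negative Sobolev space, so its Fourier transforms form a normal family of entire functions. A limit would vanish on $\{t>1\}$ without being zero, which is impossible. Applying the inequality to each harmonic coefficient gives $\|\cdot\|_w\le C\|\cdot\|_{K_0}$ on bounded sets.

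Next put $\delta=\widetilde\gamma-\gamma$ and $z=\gamma-d/4$. The function $\delta$ is smooth on $\T$ and vanishes where $z\le0$, and $z\ge0$ on $S$. Near a point of $S$ with $z=0$, we may use $z$ as a coordinate. Taylor's formula and compactness then show that $\delta$ and each of its derivatives are $O(z^m)$ on $S$, for every $m$. By \eqref{eq:horizon}, $\widetilde\gamma>d/4$ wherever $z>0$. It follows that $\widetilde\gamma-d/4\ge cz$ on $S$ for some $c\in(0,1]$. Consequently, the derivatives of order at most $n$ of
$$ {\rm e}^{-t\widetilde\gamma}-{\rm e}^{-t\gamma}=-t\delta\int_0^1{\rm e}^{-t(\gamma+\sigma\delta)}\dd\sigma $$
vanish off $S$, and on $S$ they are bounded by
$$ C(1+t)^{n+1}z^m{\rm e}^{-ctz}{\rm e}^{-td/4}\le C(1+t)^{n+1-m}{\rm e}^{-td/4}. $$
Since $n$ and $m$ are arbitrary, the spectral density $f_1$ of $K_1$ satisfies
$$ \big|w^{-1/2}(f_1-f_0)w^{-1/2}\big|\le C_m\,{\rm e}^{-td/4}(1+t)^{-m}(1+|k|)^{-m}\qquad\text{for every }m. $$
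The function ${\rm e}^{-td/2}(1+t)^{-2}$ is integrable in $\omega\in\R^d$, and $\kappa_k$ grows polynomially. Lemmas \ref{lem:SY}(ii) and \ref{lem:FH} give equivalence near every compact set. \hfill$\Box$

\medskip
As an example, take $\gamma=c_0(2-s-r)^b$ with $c_0>0$ and $0<b<1$. This is a positive multiple of
$$ \int_0^\infty\big(1-{\rm e}^{-\tau(1-s)}{\rm e}^{-\tau(1-r)}\big)\,\tau^{-1-b}\dd\tau . $$
On $\S^n$, the $l$th coefficient of ${\rm e}^{-\tau(1-s)}$ is $\Gamma(\rho+1)(2/\tau)^\rho{\rm e}^{-\tau}I_{l+\rho}(\tau)>0$, where $\rho=(n-1)/2$. Also, ${\rm e}^{-\tau}I_\mu(\tau)\ge c\tau^{-1/2}$ for $\mu\ge0$ and $\tau\ge1+\mu^2$ \citep[Sections 10.40 and 10.41]{olver}. Hence $-\widehat\gamma(k)\ge c|k|^{-N}$ for $k\ne0$.

This gives assumption 1, on expanding the exponential of the positive definite function $\widehat\gamma(0)-\gamma$. It also shows that $\gamma+\varepsilon\delta$ is a variogram for small $\varepsilon$, whenever $\delta(s,r)$ is smooth and supported in $\{\gamma>d/4\}$. So in this example the equivalence class determines the value $\gamma(s,r)$ if and only if $\gamma(s,r)\le d/4$. The threshold does not depend on $d_1$ or $d_2$. The scale $\alpha$ is determined even when $d\le3$, in contrast with the ordinary Mat\'ern model \citep{zhang}.

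\section{Conclusions}

For tame multivariate fields on $\T^{d_1,d_2}\times\R^d$, equivalence near a compact window is governed by the flat sections of the window, and windows are ordered exactly by inclusion of these sections up to isometry. For temperate spectra the sections reduce to lags, and equivalence reduces to the integral \eqref{eq:test}.

Three questions are left open. The counterexample in Theorem \ref{thm:compare} uses a number of components that depends on the two windows, so the comparison for a fixed $p$, and in particular for scalar fields, may be coarser. Tameness excludes infinitely differentiable fields, for which the remainders in Step 4 of the proof of Theorem \ref{thm:flats} would need finer estimates. Finally, Theorem \ref{thm:matern} identifies the parameters of \eqref{eq:matern} that could be estimated consistently, but the behavior of their maximum likelihood estimators remains to be studied.

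\end{document}
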